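# Dimensionality reduction of subspace affinities is logarithmic or uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection into dimension of order $d+\log L$ approximately preserves the pairwise affinities of $L$ subspaces of dimension $d$. We ask whether the term $d$ can be removed if the subspaces may be replaced by arbitrary new ones of a common dimension, and if the squared affinities may be distorted by a prescribed continuous function $g$. We answer this for every $g$. If $g$ is a limit of noise stability curves of projection-valued functions on the Boolean cube, then $O(\log L)$ dimensions suffice at every accuracy. For every other $g$ there is a fixed accuracy at which the required dimension eventually exceeds every computable function of $L$. For example, affinities can be squared in logarithmic dimension, but they can be neither preserved nor cubed in any computable dimension. The converse rests on a result that turns low-dimensional subspaces into low-dimensional strategies for two-player games.

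## I. Introduction

Many high-dimensional data sets are modeled by a union of subspaces $S_1,\dots,S_L$ of $\mathbb R^m$. The relative orientation of two subspaces is commonly summarized by their affinity, the root mean square of the cosines of their principal angles. Guarantees for subspace clustering are stated in terms of this quantity [3].

Heckel, Tschannen, and Bölcskei [1], [2] based their analysis of clustering after random projection on the stability of affinities. They showed that a projection into $\mathbb R^p$ raises the affinities of $d$-dimensional subspaces by $O(\sqrt{(d+\log L)/p})$. Two-sided versions followed [4]–[6], so that $p=O(\epsilon^{-2}(d+\log L))$ preserves all squared affinities up to $\epsilon$.

For points, the Johnson–Lindenstrauss (JL) lemma [7] gives a dimension that depends only on their number and on the accuracy. For subspaces, a Gaussian projection cannot do without the term $d$, since for $p\le d$ it maps every subspace onto $\mathbb R^p$. Is this term the price of the method, or is it forced by the affinities themselves?

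Earlier work does not decide this.

- Subspaces can be identified with their projection matrices [8], and the JL lemma applies to these. The resulting vectors are no longer projection matrices.
- Positive semidefinite (PSD) matrices can be compressed to smaller PSD matrices [9], [10]. The bounds depend polynomially on the traces, and hence on $d$.
- The impossibility results in [11], [12] concern positive linear maps.
- Exact PSD Gram representations can require unbounded dimension; see [13] and [10, Cor. 8]. This says nothing at a fixed accuracy.

The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [14] shows that near-optimal strategies for entangled games have no computable dimension bound. This suggests that preserving affinities very accurately is expensive. We determine exactly which distortions of the affinities escape this obstruction.

*Notation:* Matrices are real, and a projection matrix is always an orthogonal projection. We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\|\cdot\|_F$ for the Frobenius norm. $A\preceq B$ means that $B-A$ is PSD. The letter $C$ denotes numerical constants.

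## II. Formal problem statement and contributions

If $S,S'$ have dimension $d$ and projection matrices $P,P'$, then
$$\operatorname{aff}^2(S,S')=\operatorname{tr}(PP')/d .$$

A *profile* is a continuous function $g:[0,1]\to[0,1]$. Let $p_g(L,\epsilon)$ be the least $p$ with the following property. For all $m,d\ge1$ and all $d$-dimensional $S_1,\dots,S_L\subseteq\mathbb R^m$, there are $S'_1,\dots,S'_L\subseteq\mathbb R^p$ of a common dimension $d'\ge1$ such that
$$\left|\operatorname{aff}^2(S'_k,S'_\ell)-g\big(\operatorname{aff}^2(S_k,S_\ell)\big)\right|\le\epsilon\quad\text{for all }k,\ell\in[L].\tag{1}$$
We set $p_g(L,\epsilon)=\infty$ if there is no such $p$. The function $p_g$ is nondecreasing in $L$.

The new subspaces may depend on the whole family in any way. The profile $g(s)=s$ asks for a JL lemma for affinities. Other profiles allow a known systematic distortion, such as the shift from $s$ to about $s+(1-s)d/p$ caused by a Gaussian projection [4].

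Our main contribution is a dichotomy for $p_g$ that covers all profiles. The growth in $L$ is either at most logarithmic or faster than every computable function, and we identify the profiles on each side. We also obtain the exact tradeoff between keeping orthogonal subspaces apart and keeping nearby subspaces together.

## III. Cube profiles and projection games

**Cube profiles.** Let $H$ map $\{\pm1\}^R$ to projection matrices of a common size, not all zero. Their ranks may differ. For $s\in[-1,1]$, let $\sigma,\sigma'$ be uniform on $\{\pm1\}^R$, with independent pairs $(\sigma_r,\sigma_r')$ and $\mathbb E\,\sigma_r\sigma'_r=s$. Write $H(\sigma)=\sum_{J\subseteq[R]}\hat H(J)\prod_{r\in J}\sigma_r$. The normalized noise stability of $H$ is
$$g_H(s)=\frac{\mathbb E\operatorname{tr}(H(\sigma)H(\sigma'))}{\mathbb E\operatorname{tr}H(\sigma)}=\frac{\sum_J\|\hat H(J)\|_F^2\,s^{|J|}}{\sum_J\|\hat H(J)\|_F^2}.\tag{2}$$
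Let $\mathcal C$ be the set of uniform limits on $[0,1]$ of functions $g_H$.

**Projection games.** A game $\mathcal G$ has finite, disjoint question sets for two players, Alice and Bob, and finite answer sets. It specifies a rational distribution $\mu$ on question pairs $(x,y)$, and partial maps $\pi_{xy}$ from Alice's answers to Bob's.

A *strategy of dimension $q$* consists of PSD $q\times q$ matrices with $\sum_aA^x_a=\sum_bB^y_b=I$. Its *value* is
$$\mathbb E_{(x,y)\sim\mu}\sum_a\operatorname{tr}\big(A^x_aB^y_{\pi_{xy}(a)}\big)/q ,$$
where $a$ ranges over the domain of $\pi_{xy}$. These are entangled strategies that use a maximally entangled state.

A strategy is *perfect* if it has value one and consists of projection matrices $P^x_a,P^y_b$. For $(x,y)$ in the support of $\mu$, we then have $P^x_aP^y_b=0$ unless $b=\pi_{xy}(a)$. Hence $\pi_{xy}(a)$ is defined whenever $P^x_a\neq0$, and
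$$P^y_b=\sum_{a:\,\pi_{xy}(a)=b}P^x_a.\tag{3}$$

We use the following known result.

**Fact 1.** *For every $\omega>0$ there are an integer $t$ and a computable map from Turing machines $M$ to games $\mathcal G_M$ with at most $t$ answers per player, such that the following holds. If $M$ halts, then $\mathcal G_M$ has a perfect strategy. Otherwise, every strategy has value at most $\omega$.*

This is the constant-answer version of [14], due to Dong et al. [15], followed by parallel repetition [17]. Culf and Mastel [16] observed that the halting instances have perfect oracularizable synchronous strategies. The passage to projection games and the repetition theorem are stated in [18, Lemmas 2.6 and 2.7, Thm. 2.4]. Complex strategies become real on doubling the dimension.

## IV. Main results

We begin with achievability.

**Theorem 1.** *If $g\in\mathcal C$, then $p_g(L,\epsilon)=O_{g,\epsilon}(\log L)$ for every $\epsilon>0$.*

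Our main result is the converse.

**Theorem 2.** *If the profile $g$ is not in $\mathcal C$, then there is an $\epsilon>0$ such that, for every computable $\varphi:\mathbb N\to\mathbb N$,*
$$p_g(L,\epsilon)>\varphi(L)\quad\text{for all sufficiently large }L .$$

For $g(s)=s$ the number $p_g(L,\epsilon)$ is finite, because the set of $L\times L$ matrices of squared affinities is totally bounded. Theorem 2 is therefore a statement about growth. It also applies to the subspace dimension $d'$, since $L$ subspaces of dimension $d'$ fit into $\mathbb R^{Ld'}$.

The definition of $p_g$ involves $g$ on $[0,1]$ only. Nevertheless, the values of its power series at negative arguments constrain what is possible.

**Corollary 1.**

1. *Every $g\in\mathcal C$ has the form $\sum_{k\ge0}\gamma_ks^k$ with $\gamma_k\ge0$ and $\sum_k\gamma_k=1$, and this series is nonnegative on $[-1,1]$. For polynomials of degree at most two, these conditions are also sufficient.*
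2. *The profile $s^k$, $k\in\mathbb N$, belongs to $\mathcal C$ if and only if $k$ is even. In particular, there is no JL lemma for affinities with any computable dimension bound.*
3. *If $g\in\mathcal C$ and $g(0)=\lambda^2$ with $0\le\lambda\le1/2$, then $g(s)\le(\lambda+(1-\lambda)s)^2$ on $[0,1]$. The right-hand side belongs to $\mathcal C$.*

*Proof.* By (2), each $g_H$ is a probability generating function that is nonnegative on $[-1,1]$. By the continuity theorem for generating functions and Scheffé's lemma, uniform convergence on $[0,1]$ implies $\ell_1$-convergence of the coefficients. This gives the necessary conditions in part 1.

Direct sums with multiplicities show that $\mathcal C$ is convex. Tensor products on disjoint sets of variables show that it is closed under products. The choices $H=1$ and $H=(1+\sigma_1)/2$ give the profiles $1$ and $(1+s)/2$. The choice $H=uu^T$ with $u=(\sqrt\lambda,\sqrt{(1-\lambda)/R}\,\sigma)$ gives $(\lambda+(1-\lambda)s)^2$ as $R\to\infty$. Part 2 follows.

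A quadratic satisfying the conditions in part 1 is a convex combination of these profiles. If $\gamma_1<2\gamma_2$, complete the square. Otherwise, write $g=\gamma_2(1+s)^2+(\gamma_1-2\gamma_2)(1+s)+g(-1)$.

For part 3, note that $g(s)\le\lambda^2+\gamma_1s+(1-\lambda^2-\gamma_1)s^2$ on $[-1,1]$. Nonnegativity at $s=-\lambda/(1-\lambda)$, or as $s\uparrow0$ if $\lambda=0$, gives $\gamma_1\le2\lambda(1-\lambda)$. On $[0,1]$ the upper bound is nondecreasing in $\gamma_1$. ∎

In terms of affinities, part 3 says the following. If orthogonal subspaces are to receive affinity $\lambda\le 1/2$, then the largest affinity that a pair of affinity $\alpha$ can retain in computable dimension is $\lambda+(1-\lambda)\alpha^2$.

We do not have a closed-form description of all of $\mathcal C$. Our results concern the representation of subspaces, and they do not bound the dimension needed to cluster unlabeled points.

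## V. Proof of Theorem 1

We treat projection matrices as vectors [8], project these randomly, and return to subspaces by Tsirelson's construction [19].

Choose $H$, of size $q\times q$, with $|g-g_H|\le\epsilon/3$ on $[0,1]$. Let $\Gamma_1,\dots,\Gamma_h$ be the Jordan–Wigner matrices of size $2^h$. They are symmetric, orthogonal, traceless, and pairwise anticommuting. For unit vectors $u,u'\in\mathbb R^h$, the matrices $\Gamma(u)=\sum_iu_i\Gamma_i$ satisfy $\Gamma(u)^2=I$ and $\operatorname{tr}(\Gamma(u)\Gamma(u'))=2^h\langle u,u'\rangle$. Set
$$Q(u)=\sum_\sigma H(\sigma)\otimes\bigotimes_{r=1}^R\frac{I+\sigma_r\Gamma(u)}2 .$$
The summands are mutually orthogonal projections, so $Q(u)$ is a projection. Its rank is $2^{hR}\,\mathbb E\operatorname{tr}H(\sigma)$ for every $u$, and
$$\operatorname{tr}(Q(u)Q(u'))=2^{hR}\sum_{\sigma,\sigma'}\operatorname{tr}(H(\sigma)H(\sigma'))\prod_r\frac{1+\sigma_r\sigma_r'\langle u,u'\rangle}4 .$$
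The ranges of $Q(u)$ and $Q(u')$ thus have squared affinity $g_H(\langle u,u'\rangle)$.

Let $P_\ell$ project onto $S_\ell$, and regard $v_\ell=P_\ell/\sqrt d$ as a unit vector in $\mathbb R^{m^2}$. Let $\Phi\in\mathbb R^{h\times m^2}$ have i.i.d. $\mathcal N(0,1/h)$ entries, and put $u_\ell=\Phi v_\ell/\|\Phi v_\ell\|_2$. Each $\langle\Phi v_k,\Phi v_\ell\rangle$ has mean $\operatorname{aff}^2(S_k,S_\ell)$ and variance at most $2/h$. So we can fix $h$, depending only on $H$ and $\epsilon$, such that
$$\left|\mathbb E\,g_H(\langle u_k,u_\ell\rangle)-g_H\big(\operatorname{aff}^2(S_k,S_\ell)\big)\right|\le\epsilon/3 .$$

Take $N=\lceil9\epsilon^{-2}\log L\rceil$ independent copies of $\Phi$, and let $S'_\ell$ be the range of the direct sum of the $N$ resulting matrices $Q(u_\ell)$. Each squared affinity is an average of $N$ independent variables in $[0,1]$. By Hoeffding's inequality, (1) fails with probability at most $L(L-1)e^{-2N\epsilon^2/9}<1$. The ambient dimension is $Nq2^{hR}$. ∎

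## VI. Proof of Theorem 2

We derive Theorem 2 from the following result, which is proved in Section VII.

**Theorem 3.** *Let $g(s)=\sum_k\gamma_ks^k$ with $\gamma_k\ge0$ and $\sum_k\gamma_k=1$, and suppose that $g\notin\mathcal C$. There is a rational $\omega>0$ such that, for every $t$, there are $\epsilon>0$ and a computable function $L(\cdot)$ on games with the following property. If $\mathcal G$ has at most $t$ answers per player and has a perfect strategy, then it has a strategy of value at least $2\omega$ and dimension at most $p_g(L(\mathcal G),\epsilon)$.*

If $p_g(L,\epsilon)=\infty$ for some $L$ and $\epsilon$, Theorem 2 follows by monotonicity. Otherwise $g(1)=1$, and every matrix $(g(\operatorname{aff}^2(S_k,S_\ell)))_{k,\ell}$ is a limit of Gram matrices. Taking the $S_\ell$ to be lines shows that $u\mapsto g(u^2)$ is positive definite on spheres of every dimension. By Schoenberg's theorem [20], a continuous function with this property is a power series with nonnegative coefficients. This function is also even, so $g$ has the form required in Theorem 3.

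Take $\omega$ from Theorem 3, then $t$ from Fact 1, and then $\epsilon$ and $L(\cdot)$ from Theorem 3. Whether a game has a strategy of dimension at most $q$ and value at least $2\omega$ is decidable, by Tarski's decision procedure for the real numbers.

Let $\varphi$ be computable. Kleene's recursion theorem gives a computable sequence of machines $M_1,M_2,\dots$ that behave as follows, where $L_N=N+\max_{i\le N}L(\mathcal G_{M_i})$. The machine $M_N$ computes $q_N=\max_{L\le L_{N+1}}\varphi(L)$. It runs forever if $\mathcal G_{M_N}$ has a strategy of dimension at most $q_N$ and value at least $2\omega$. Otherwise it halts.

Running forever would contradict Fact 1. So $M_N$ halts, $\mathcal G_{M_N}$ has a perfect strategy, and Theorem 3 forces $p_g(L_N,\epsilon)>q_N$. Hence $p_g(L,\epsilon)>\varphi(L)$ for $L_N\le L\le L_{N+1}$. These intervals cover all $L\ge L_1$. ∎

## VII. Proof of Theorem 3

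We encode a perfect strategy in a family of subspaces and apply (1). We then try to insert signs into the reduced projections. If the results stayed close to projections, $g$ would be close to $\mathcal C$. So the attempt fails, and the terms responsible for the failure yield a strategy.

Several ideas come from hardness of approximation. The opposition between rounding schemes and influential variables is that of Raghavendra [21], and we use Lindeberg replacement as in [22]. Attaching signs to an orthogonal decomposition goes back to Bourgain; see [23, Sec. 10.4]. Decoding from linear relations and fourth powers follows the scalar arguments in [24], [25]. The long questions below are a form of Khot's smoothing [26], which is studied for entangled games in [27].

**Parameters.** Fix $\delta\in(0,1)$, sufficiently small in terms of the uniform distance from $g$ to $\mathcal C$. Choose integers $R,n$ with
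$$\sum_k\gamma_k\min\{1,\,k^2/R+k/n\}\le\delta^2.\tag{4}$$
Set
$$\theta=\delta/R,\quad\Lambda=(3/\theta)^R,\quad\beta=\sqrt n\,\Lambda,\quad\kappa=\theta^2/\beta^4,\quad\zeta=(\kappa/16)^4,$$
and let $\omega\in(0,\kappa\zeta/16]$ be rational. None of these depends on $t$. Given $t$, choose $T$ so large that
$$\frac{2t}T\le\frac\kappa{16},\qquad\eta:=13\,T^42^{-T}+(n+1)\sum_{k>T}\gamma_k\le\frac\zeta{12t}.\tag{5}$$
The accuracy $\epsilon$ is chosen last. It will depend on these parameters but not on the game.

### Step 1: The subspaces

Take a perfect strategy. Append to Alice's answers a bit that the maps $\pi_{xy}$ ignore. That is, replace $P^x_a$ by the two matrices $P^x_a\otimes e_1e_1^T$ and $P^x_a\otimes e_2e_2^T$, and $P^y_b$ by $P^y_b\otimes I_2$. Let $D$ be the resulting dimension. Then (3) still holds, there are at most $2t$ answers, and each of Alice's projections has rank at most $D/2$.

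A *word* $w$ is a sequence of $T$ questions, at most one of which is Bob's. For a sequence $a$ of answers, put $P^w_a=\bigotimes_{i=1}^TP^{w_i}_{a_i}$. Call $a$ a *label* of $w$ if $P^w_a\ne0$. For fixed $w$ these projections are mutually orthogonal, sum to $I$, and have rank at most $2^{1-T}D^T$.

A *coloring* of $w$ is a map $c$ from its labels to $[n]$. To colored words $(w_1,c_1),\dots,(w_R,c_R)$ we associate the projection
$$P=\bigoplus_{r=1}^R\ \sum_aP^{w_r}_a\otimes e_{c_r(a)}e_{c_r(a)}^T .$$
We call the $r$th direct summand *block* $r$, and each pair $(r,a)$ a *piece*. All these projections have rank $d=RD^T$. If the game has $N$ questions in total, their number is at most
$$L(\mathcal G)=\big(N^Tn^{(2t)^T}\big)^R .$$

We may assume that $p=p_g(L(\mathcal G),\epsilon)$ is finite. Apply (1) to the ranges of the $P$, and let $F$ be the reduced projection corresponding to $P$. It is a $p\times p$ matrix of rank $d'$, and a function of the colored words. For $p\times p$ matrices write
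$$\tau=\operatorname{tr}/d',\qquad\|A\|^2=\tau(A^TA).$$

We compare $F$ with the Hilbert space vector
$$\Psi=\bigoplus_k\sqrt{\gamma_k}\,v^{\otimes k},\qquad v=P/\sqrt d .$$
The inner products of these vectors are the target values in (1). For any members $F_i,\Psi_i$ of the two families and real numbers $\lambda_i$, we therefore have
$$\left|\ \Big\|\sum_i\lambda_iF_i\Big\|^2-\Big\|\sum_i\lambda_i\Psi_i\Big\|^2\right|\le\epsilon\Big(\sum_i|\lambda_i|\Big)^2.\tag{6}$$

Unless stated otherwise, the $RT$ questions are drawn independently from Alice's marginal of $\mu$, and the colors are independent and uniform.

For fixed words, let $F=\sum_UF_U$ be the Efron–Stein decomposition in the colors [23, Sec. 8.3]. Here $U$ ranges over sets of pieces, and
$$F_U=\prod_{i\in U}(1-\mathbb E_i)\prod_{i\notin U}\mathbb E_i\,F,$$
where $\mathbb E_i$ averages over the color of piece $i$. The components are orthogonal in $L^2$.

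The corresponding weights for $\Psi$ are explicit. Piece $(r,a)$ contributes to $v$ a vector of squared norm $\nu(r,a)=\operatorname{rank}(P^{w_r}_a)/d$. Thus $\nu$ is a probability distribution that gives mass $1/R$ to each block. The contributions of different pieces are orthogonal, and so are those of one piece in different colors.

Expand $v^{\otimes k}$ over $k$-tuples of pieces. Different tuples give terms in fixed, mutually orthogonal subspaces. Up to an isometry and a scalar, each term is the tensor product of the vectors $e_{c_r(a)}$ over its distinct pieces. The mean of $e_{c_r(a)}$ has squared norm $1/n$, and its centered part has squared norm $1-1/n$.

It follows that $\mathbb E\|\Psi_U\|^2=\mathbb P[\mathbf U=U]$ for the following random set $\mathbf U$. Draw $k$ with probability $\gamma_k$, draw $k$ pieces independently from $\nu$, and delete each distinct piece independently with probability $1/n$. By (4), with probability at least $1-\delta^2$ the set $\mathbf U$ consists of $k$ pieces from $k$ different blocks.

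There are at most $R(2t)^T$ pieces. Hence (6) gives, for small $\epsilon$ and every choice of words,
$$\sum_U\Big|\,\mathbb E\|F_U\|^2-\mathbb P[\mathbf U=U]\,\Big|\le\delta^2.\tag{7}$$

### Step 2: Inserting signs

Let $\mathsf E_r$ average over all colors in block $r$. Let $\mathsf N_r$ be the noise operator that independently keeps each color in block $r$ with probability $\theta$ and redraws it otherwise. For $\sigma\in\{\pm1\}^R$ define
$$\mathsf V_r^\pm=\mathsf E_r\pm(\mathsf N_r-\mathsf E_r)/\theta,\qquad G(\sigma)=\mathsf V_1^{\sigma_1}\cdots\mathsf V_R^{\sigma_R}F .$$

Suppose $U$ has $h$ pieces in block $r$. Then $\mathsf V_r^\pm$ multiplies $F_U$ by $1$ if $h=0$, and by $\pm\theta^{h-1}$ if $h\ge1$. In particular, $F_U$ contributes only to the Fourier coefficient $\hat G(J)$ for which $J$ is the set of blocks that $U$ meets. For every choice of words and $s\in[0,1]$, (7) now yields
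$$\mathbb E\|G(\sigma)\|^2\le1,\qquad\mathbb E\|G(1,\dots,1)-F\|^2\le2\delta^2,\tag{8}$$
$$\Big|\sum_Js^{|J|}\,\mathbb E\|\hat G(J)\|^2-g(s)\Big|\le2\delta^2.\tag{9}$$

Given $r$ and $\sigma$, put $W=\prod_{r'\ne r}\mathsf V_{r'}^{\sigma_{r'}}F$. Write $(w,c)$ for the colored word in block $r$, and $\xi$ for the colored words in the other blocks. For every word $w$, including those containing a question of Bob, define the symmetric matrices
$$K^w_a(j)=\beta^{-1}\big(\mathbb E_c[W\mid c(a)=j]-\mathbb E_cW\big),\qquad j\in[n].$$
They also depend on $\xi$.

**Lemma 1.** *There are $r$ and $\sigma$ such that $\mathbb E\sum_a\tau\big(K^w_a(j)^4\big)\ge\kappa$, where the expectation is over $w$, $\xi$, and a uniform $j\in[n]$.*

*Proof.* Suppose not. Fix a smooth function $\chi$ supported in $[3/4,5/4]$, with $\chi(1)=1$ and $\chi(u)\le(2u-1)_+$. For symmetric $A,B$,
$$|\tau\chi(A)-\tau\chi(B)|\le C\|A-B\|\,(\|A\|+\|B\|),\tag{10}$$
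$$\Big|\frac{d^3}{du^3}\,\tau\chi(A+uB)\Big|\le C\,\tau|B|^3.\tag{11}$$
For (10), differentiate along the segment from $B$ to $A$ and use $|\chi'(u)|\le C|u|$. For (11), write $\chi$ as a Fourier integral. Duhamel's formula and Hölder's inequality bound the third derivative of $\tau(e^{if(A+uB)})$ by $|f|^3\tau|B|^3$.

Fix $r$ and the signs outside block $r$, and put $X_a=\beta K^w_a(c(a))$. Given $w$ and $\xi$, these matrices are independent and centered. They are the singleton Efron–Stein components of $W$ in block $r$, so $\mathbb E\sum_a\tau(X_a^2)\le1$. Our assumption and Cauchy–Schwarz give
$$\mathbb E\sum_a\tau|X_a|^3\le\beta^2\sqrt\kappa=\theta .$$

Pass from $\mathbb E_cW+\sum_aX_a$ to $\mathbb E_cW-\sum_aX_a$ by changing one sign at a time. A single step compares $A+X_a$ with $A-X_a$, where $A$ is conditionally independent of $X_a$. By (11),
$$\big|\tau\chi(A+X_a)-\tau\chi(A-X_a)-2\tau(\chi'(A)X_a)\big|\le C\tau|X_a|^3 ,$$
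and the linear term has mean zero. The total change in $\mathbb E\,\tau\chi$ is thus at most $C\theta$.

The multipliers of $\mathsf V_r^\pm$ show that $\mathsf V_r^\pm W$ is within $\theta$ of $\mathbb E_cW\pm\sum_aX_a$ in $L^2$. By (10), changing one coordinate of $\sigma$ therefore changes $\mathbb E\,\tau\chi(G(\sigma))$ by at most $C\theta$. Since $\tau\chi(F)=1$ and $R\theta=\delta$, (8) and (10) give
$$\mathbb E\,\tau\chi(G(\sigma))\ge1-C\delta\quad\text{for all }\sigma .$$

Let $\tilde G(\sigma)$ be the spectral projection of $G(\sigma)$ for the interval $(1/2,\infty)$. Then
$$\mathbb E\|G-\tilde G\|^2=\mathbb E\,\tau(G^2)-\mathbb E\,\tau\big((2G-I)_+\big)\le1-\mathbb E\,\tau\chi(G)\le C\delta .$$
Fix words for which this bound holds on average over $\sigma$ and the colors. Let $H(\sigma)$ be the direct sum of $\tilde G(\sigma)$ over all colorings of these words.

By Parseval's identity and (9), the numerator in the last expression of (2), divided by $d'$ times the number of colorings, is within $C\sqrt\delta$ of $g(s)$. The denominator is the case $s=1$, where $g(1)=1$. Hence $|g_H-g|\le C\sqrt\delta$ on $[0,1]$, which contradicts the choice of $\delta$. ∎

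### Step 3: Relations between different words

Fix $r,\sigma$ as in Lemma 1. Each $\mathsf V^\pm_{r'}$ is a combination of averaging operators whose coefficients have absolute sum at most $3/\theta$. Consequently,
$$W(w,c,\xi)=\sum_{\xi'}\lambda_{\xi'}F(w,c,\xi'),\qquad\sum_{\xi'}|\lambda_{\xi'}|\le\Lambda,$$
where the $\lambda_{\xi'}$ depend on $\xi$ but not on $(w,c)$. Define
$$Z^w=\Lambda^{-1}\sum_{\xi'}|\lambda_{\xi'}|\,\mathbb E_cF(w,c,\xi').$$
For $u\in\mathbb R^p$, Bessel's inequality, Cauchy–Schwarz, and $F^2=F$ give
$$\frac{\beta^2}n\sum_{a,j}\|K^w_a(j)u\|_2^2\le\mathbb E_c\|Wu\|_2^2\le\Lambda^2\,u^TZ^wu .$$
From now on we suppress $j$. For all $w,\xi,j$ we have shown that
$$\sum_a(K^w_a)^2\preceq Z^w\preceq I,\qquad\tau(Z^w)\le1.\tag{12}$$

Let $w=(x_1,\dots,x_T)$ consist of Alice's questions. Let $w'$ arise by replacing $x_i$ with a question $y$ such that $\mu(x_i,y)>0$. Let $\pi$ map the labels of $w$ to those of $w'$ by applying $\pi_{x_iy}$ in coordinate $i$. Its fibers have at most $2t$ elements, and (3) gives $P^{w'}_b=\sum_{\pi(a)=b}P^w_a$. The matrices $K$ nearly inherit this relation.

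**Lemma 2.** *Put $\Delta_b=K^{w'}_b-\sum_{\pi(a)=b}K^w_a$. For sufficiently small $\epsilon$ and all $\xi,j$,*
$$\sum_b\|\Delta_b\|^2\le\zeta .$$
*Moreover, $\|Z^{w_1}-Z^{w_2}\|^2\le\zeta$ for any two words $w_1,w_2$.*

*Proof.* We first work with $\Psi$. Fix $j$ and the colored words $\xi'$ outside block $r$. We claim that there are a vector $z$ and a linear map $\mathcal L$, both independent of the word $w$ in block $r$, such that for every such word
$$\|\mathbb E_c\Psi-z\|^2+\sum_a\big\|\mathbb E_c[\Psi\mid c(a)=j]-\mathbb E_c\Psi-\mathcal L(P^w_a)\big\|^2\le\eta.\tag{13}$$

The mean $\bar v=\mathbb E_cv$ does not depend on $w$, because $\sum_aP^w_a=I$. Let $\iota(X)$ be the matrix $X\otimes(e_je_j^T-I/n)/\sqrt d$ placed in block $r$. Set
$$z=\bigoplus_{k\le T}\sqrt{\gamma_k}\,\bar v^{\otimes k},\qquad\mathcal L(X)=\bigoplus_{k\le T}\sqrt{\gamma_k}\,\frac d{du}\big(\bar v+u\,\iota(X)\big)^{\otimes k}\Big|_{u=0}.$$
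By Bessel's inequality, the degrees $k>T$ contribute at most $(n+1)\sum_{k>T}\gamma_k$ to (13).

For $k\le T$, write $v=v_0+\sum_av_a$, where $v_0$ comes from the other blocks. Expand the tensor powers over $k$-tuples whose entries are labels or $0$. Different tuples again give terms in orthogonal subspaces. Give each tuple the weight $\rho$ equal to the product of the squared norms of its factors. These weights sum to one. Since $\|v_a\|^2\le2^{1-T}$, the tuples with a repeated label have total weight at most $k^22^{-T}$.

A tuple with no repeated label contributes zero to (13), by independence of the colors. Any other tuple contributes at most $4\gamma_k\rho$ to the first term. Its contribution to the term for $a$ is zero if $a$ does not occur in it, and at most $(2+m_a)^2\gamma_k\rho$ if $a$ occurs $m_a\ge1$ times. Summing $(2+m_a)^2\le 9m_a^2$ over the labels that occur gives at most $9k^2$. The degrees $k\le T$ thus contribute at most $13T^42^{-T}$, which proves (13).

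Now replace $F$ by $\Psi$ in the definitions of $\Delta_b$ and $Z^w$. The terms involving $\mathcal L$ cancel in $\Delta_b$, and those involving $z$ cancel in $Z^{w_1}-Z^{w_2}$. The coefficients in the sums over $\xi'$ have absolute sum at most one. By the triangle inequality, the two quantities in the lemma are at most $(1+\sqrt{2t})^2\eta\le6t\eta$ and $4\eta$, respectively. Both are at most $\zeta/2$ by (5).

There are at most $(2t)^T$ labels $b$. Each $\Delta_b$ is a combination of values of $F$ with absolute coefficient sum at most $2(1+2t)$, and for $Z^{w_1}-Z^{w_2}$ this sum is at most $2$. So (6) transfers both bounds to $F$, with an additional error of at most $\zeta/2$ once $\epsilon$ is small. ∎

### Step 4: The strategy

Draw $w=(x_1,\dots,x_T)$, $\xi$, and $j$ as in Lemma 1. Draw $i$ uniformly from $[T]$ and $y$ from $\mu(\cdot\mid x_i)$, and form $w'$ and $\pi$ as above. Abbreviate $K_a=K^w_a$, and put
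$$A_a=K_a^2,\qquad B_b=(K^{w'}_b)^2 .$$

Write $a'\sim a$ if $a'\ne a$ and $\pi(a')=\pi(a)$. Then
$$K_aK^{w'}_{\pi(a)}=K_a^2+\sum_{a'\sim a}K_aK_{a'}+K_a\Delta_{\pi(a)}.$$
We estimate the three terms in the norm $(\mathbb E\sum_a\|\cdot\|^2)^{1/2}$. The first has norm at least $\sqrt\kappa$, by Lemma 1. The third has norm at most $\sqrt\zeta\le\sqrt\kappa/4$, by (12) and Lemma 2.

For the second term, note that $a'\sim a$ is possible only if $i$ is the only coordinate in which $a$ and $a'$ differ. Given $w,\xi,j$, this has probability at most $1/T$. By Cauchy–Schwarz, (12), and (5),
$$\mathbb E\sum_a\Big\|\sum_{a'\sim a}K_aK_{a'}\Big\|^2\le\frac{2t}T\,\mathbb E\sum_{a,a'}\tau(A_aA_{a'})\le\frac{2t}T\le\frac\kappa{16}.$$
The triangle inequality now gives
$$\mathbb E\sum_a\tau(A_aB_{\pi(a)})=\mathbb E\sum_a\big\|K_aK^{w'}_{\pi(a)}\big\|^2\ge\kappa/4.\tag{14}$$

Since $\tau(I)=p/d'$ may be huge, we must still restrict to a subspace of bounded $\tau$-dimension that does not depend on the questions. Fix an arbitrary word $w_0$. Let $\Pi$ be the spectral projection of $Z^{w_0}$ for $[\zeta,1]$, and let $\bar\Pi=I-\Pi$. These depend only on $\xi$. By (12), $\tau(\Pi)\le1/\zeta$ and $\|\bar\Pi Z^{w_0}\bar\Pi\|^2\le\zeta$. Lemma 2 then gives $\|\bar\Pi Z^{w'}\bar\Pi\|\le2\sqrt\zeta$.

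Every PSD matrix $B$ satisfies
$$\|B-\Pi B\Pi\|^2\le2\|\bar\Pi B\|^2=2\tau\big(B^{1/2}\bar\Pi B^{1/2}\,B\big)\le2\|\bar\Pi B\bar\Pi\|\,\|B\| .$$
PSD matrices have nonnegative inner products, so (12) implies
$$\sum_b\|B_b\|^2\le1,\qquad\sum_b\|\bar\Pi B_b\bar\Pi\|^2\le4\zeta,\qquad\sum_b\Big\|\sum_{\pi(a)=b}A_a\Big\|^2\le1 .$$
The first two bounds give $\sum_b\|B_b-\Pi B_b\Pi\|^2\le4\sqrt\zeta$. By the third, replacing $B_b$ with $\Pi B_b\Pi$ in (14) loses at most $2\zeta^{1/4}=\kappa/8$. Therefore
$$\mathbb E\sum_a\tau\big(\Pi A_a\Pi\cdot\Pi B_{\pi(a)}\Pi\big)\ge\kappa/8.\tag{15}$$

Fix $\xi$, $j$, $i$, and the questions outside coordinate $i$ so that (15) holds conditionally. Then $\Pi\ne0$, and the remaining pair $(x_i,y)$ has law $\mu$. The matrices $A_a$ depend only on $x_i$, and the matrices $B_b$ only on $y$.

We define a strategy on the range of $\Pi$. Alice's matrix for an answer is the sum of the $\Pi A_a\Pi$ over labels whose $i$th entry, without its appended bit, is that answer. Bob groups the $\Pi B_b\Pi$ by their $i$th entry in the same way. By (12), each player's matrices sum to at most the identity. We add the PSD remainder to an arbitrary answer, which cannot decrease the value.

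The strategy has dimension at most $p$. By (15), its value is at least
$$\frac{\kappa}{8\,\tau(\Pi)}\ge\frac{\kappa\zeta}8\ge2\omega .\qquad∎$$

## References

[1] R. Heckel, M. Tschannen, and H. Bölcskei, "Subspace clustering of dimensionality-reduced data," *Proc. IEEE ISIT*, 2014.

[2] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Stat.*, 2012.

[4] G. Li and Y. Gu, "Restricted isometry property of Gaussian random projection for finite set of subspaces," arXiv:1704.02109.

[5] G. Li, Q. Liu, and Y. Gu, "Rigorous restricted isometry property of low-dimensional subspaces," arXiv:1801.10058.

[6] X. Xu, G. Li, and Y. Gu, "Unraveling the veil of subspace RIP through near-isometry on subspaces," arXiv:1905.09608.

[7] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, 1984.

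[8] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: Packings in Grassmannian spaces," *Exp. Math.*, 1996.

[9] C. J. Stark and A. W. Harrow, "Compressibility of positive semidefinite factorizations and quantum models," arXiv:1412.7437.

[10] P. Abbasi, A. Klingler, and T. Netzer, "Approximate completely positive semidefinite rank," arXiv:2012.06471.

[11] A. W. Harrow, A. Montanaro, and A. J. Short, "Limitations on quantum dimensionality reduction," arXiv:1012.2262.

[12] A. Bluhm and D. Stilck França, "Dimensionality reduction of SDPs through sketching," arXiv:1707.09863.

[13] W. Slofstra, "The set of quantum correlations is not closed," *Forum Math. Pi*, 2019.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[15] Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu, and P. Yao, "The computational advantage of MIP\* vanishes in the presence of noise," *Proc. CCC*, 2024.

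[16] E. Culf and K. Mastel, "RE-completeness of entangled constraint satisfaction problems," arXiv:2410.21223.

[17] I. Dinur, D. Steurer, and T. Vidick, "A parallel repetition theorem for entangled projection games," *Comput. Complexity*, 2015.

[18] A. Taller and T. Vidick, "Approximating the quantum value of an LCS game is RE-hard," arXiv:2507.22444.

[19] B. S. Tsirelson, "Quantum analogues of the Bell inequalities. The case of two spatially separated domains," *J. Soviet Math.*, 1987.

[20] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, 1942.

[21] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *Proc. STOC*, 2008.

[22] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. Math.*, 2010.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

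[24] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *Proc. SODA*, 2012.

[25] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Proc. FOCS*, 2015.

[26] S. Khot, "Hardness results for coloring 3-colorable 3-uniform hypergraphs," *Proc. FOCS*, 2002.

[27] E. Culf, K. Mastel, C. Paddock, and A. Taller, "The quantum smooth label cover problem is undecidable," preprint, 2025.
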